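# Local Stability and State-Relevance Weights in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate linear program (ALP) fits a linear lower bound to the optimal cost-to-go of a large MDP, averaging errors with user-chosen *state-relevance weights*. Its classical error bound carries over to the greedy policy when these weights match that policy's own occupancy measure, which is unknown until the program is solved. De Farias and Van Roy asked in 2003 how to choose the weights adaptively, and to our knowledge no efficient rule with this guarantee is known for general features. We treat the ALP as a performative problem and ask only for a *locally stable mixture*, following Mandal (2026). Self-consistent weights are PPAD-hard to find, but a locally stable mixture needs only a separation oracle for the ALP and polynomially many trajectories. It yields a single linear value function whose greedy policy loses at most $2\epsilon/(1-\gamma)^2$ plus an arbitrarily small term, where $\epsilon$ is the error of approximating the optimal cost-to-go alone. In contrast, with $m$ features, every positive choice of weights can give basic solutions that lose $\Omega(m)$ times more. We prove that our bound is optimal up to a constant for planners with polynomially many queries, even when they are given every constraint of the ALP. Finally, we obtain matching upper and lower bounds for average cost.

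## 1 Introduction

The linear programming approach to approximate dynamic programming [SS85, dFV03] restricts the Bellman linear program to the span of a few features. Every feasible solution is a lower bound on the optimal cost-to-go $J^*$, and the program maximises a weighted average of this bound. The method is convex and only needs the features to approximate $J^*$. It has been applied to queueing, inventory control and factored MDPs.

Its theory rests on two results of de Farias and Van Roy [dFV03]. The first bounds the error of the solution, averaged under the state-relevance weights $c$. The second bounds the loss of the greedy policy by the same error, averaged under that policy's *own* occupancy measure. The two combine when $c$ is close to this occupancy, but the policy is itself computed from $c$. De Farias and Van Roy suggested re-solving the program with updated weights and left the adaptive choice of $c$ open. De Farias and Weber [dFW08] proved that a suitable solution exists, and gave an algorithm when the features come from a partition of the states.

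This circularity is a form of performativity. A deployed value function determines a policy, and the policy determines the objective by which the value function is judged. The dependence is discontinuous because greedy actions jump. Mandal [Man26] recently showed that such discontinuities are harmless in performative reinforcement learning if one accepts a *mixture* and weights deviations by the occupancy of the *deployed* policy. This notion, local stability, is always attainable, but in that setting it can be far from a global guarantee. We bring it to the ALP and ask two questions.

1. Can a locally stable mixture replace self-consistent weights, and can a single good policy be extracted from it in polynomial time?
2. Can any other use of the ALP give a better policy guarantee?

The answer to the first is yes. When all candidate value functions lie below $J^*$, local stability bounds the loss against the optimal policy. The answer to the second is no, in the worst case and up to a constant.

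### 1.1 Overview of the main contributions

Write $H=1/(1-\gamma)$, let $m$ be the number of features, and let $\epsilon$ be the sup-norm distance from $J^*$ to their span.

**(a) Two obstacles to choosing the weights.** Approximately self-consistent weights are PPAD-hard to compute. There is also an instance on which every basic optimal solution, for every positive weight vector, has loss $\Omega(m\epsilon H^2)$.

**(b) A policy guarantee for general features.** Using $\tilde O(m^2)$ deployed policies, we find one coefficient vector whose greedy policy has loss at most $2\epsilon H^2$ plus an arbitrarily small term. The bound has no dimension factor, no distribution mismatch coefficient and no quantity that depends on the output. It extends to the Lyapunov-weighted norms of [dFV03].

**(c) A matching lower bound.** Lookahead of depth $k$ reduces the loss to $O(\epsilon H^2/k)$. We show that reaching loss of this order needs a number of queries exponential in $k$, even with full knowledge of the ALP.

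**(d) Extension to average cost.** A single-trajectory version has excess average cost at most $2(\tau+1)\epsilon$ in the limit. Here $\tau$ is the time the optimal policy needs to reach a reference distribution.

| Setting | Access | Loss achieved | Lower bound |
|---|---|---|---|
| Discounted | Separation oracle, simulator | $2\epsilon H^2$ (Theorem 3) | $\Omega(\epsilon H^2)$ (Theorem 4) |
| Discounted, lookahead $k$ | Projection, simulator | $4\epsilon H^2/k$ (Corollary 1) | $\epsilon H^2/(5k)$ with at most $\frac12(A/k)^k$ queries (Theorem 4) |
| Average cost | Projection, one trajectory | $2(\tau+1)\epsilon$ (Theorem 6) | $\Omega(\tau\epsilon)$ (Proposition 2) |

*Table 1: Summary of results. Terms that vanish with more samples are omitted, and $A$ is the number of actions. The first and last lower bounds hold for polynomially many queries.*

Our upper bounds assume that the constraints of the ALP can be handled and that greedy actions can be computed. We do not address the separate problem of sampling constraints [dFV04].

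### 1.2 Related work

**Approximate linear programming.** Re-solving the ALP on states visited by the previous policy is a common heuristic [FV06]. The smoothed ALP [DFM12] and the cost-shaping program [dFV06] have policy bounds, but these involve the state distribution of the policy being computed. Self-guided ALPs [PNSL25] add features and constraints across rounds to reduce the sensitivity to the weights. Approximate bilinear programming [PZ11] controls the policy loss directly and is NP-hard. Our bound is fixed in advance by the given features and is attained in polynomial time.

**Planning when only $J^*$ is approximable.** The best sup-norm approximation has a greedy policy of loss at most $2\gamma\epsilon H$ [SY94], if one can find it. For state aggregation, Van Roy [Van06] obtained bounds of this order by weighting with the policy's own invariant distribution. Theorem 4 shows that no efficient method extends this to general features. Shariff and Szepesvári [SS20] obtain loss $O(\epsilon H^2)$ given core states whose features cover all others, but solve a new program at every state encountered. Neu and Okolo [NO23] output one policy, assuming also that the features are approximately closed under Bellman updates. Our hard instance hides a target in a Hamming graph, an idea used in [WSG22, KLLM22]. The new ingredient is a set of states that makes the ALP independent of the target.

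**Stability through mixtures.** Farina and Perdomo [FP26] showed that no-regret iterates form a stable mixture for an arbitrary distribution map, and [Man26] developed the occupancy-weighted notion that we use. Theorem 1 is their argument applied to the ALP. Training on the learner's own states also underlies DAgger [RGB11], and raising a lower bound along greedy trajectories is the principle of real-time dynamic programming [BBS95]. Our cutting-plane step is the certificate argument of [NOR10], and [Zha+25] use the ellipsoid method for the related expected variational inequalities. We claim none of these tools as new.

## 2 Setting and notation

**MDPs.** We consider a finite MDP with $A$ actions, costs $\ell(s,a)\in[0,1]$, kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. The state space may be exponentially large. The Bellman operator is
$$(\mathcal TJ)(s)=\min_a\Big\{\ell(s,a)+\gamma\sum_{s'}P(s'\mid s,a)J(s')\Big\}.$$
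It is monotone and has fixed point $J^*$. A policy is *greedy* for $J$ if it attains the minimum at every state. For a policy $\pi$, let $\mathcal T^\pi$ be its Bellman operator and $J^\pi$ its cost-to-go, and set
$$d^\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr[s_h=s\mid s_0\sim\rho,\pi],\qquad \mathrm{Loss}(\pi)=\langle\rho,J^\pi-J^*\rangle .$$
A trajectory stopped at an independent geometric time gives one sample from $d^\pi$.

**The ALP.** Each state has features $\phi(s)\in\mathbb R^m$ with Euclidean norm at most $B$, and $(\Phi\theta)(s)=\langle\phi(s),\theta\rangle$. For a distribution $c$ on states, the ALP is
$$\max_\theta\ \langle c,\Phi\theta\rangle\quad\text{subject to}\quad\Phi\theta\le\mathcal T\Phi\theta .$$
Iterating the constraint gives $\Phi\theta\le J^*$. Much of our analysis uses only this consequence.

**Definition 1 (Admissible family).** Let $\Theta\subseteq\mathbb R^m$ be compact and convex, and contained in the ball of radius $R$ about the origin. A family $(J_\theta)_{\theta\in\Theta}$ is *admissible* if $J_\theta\le J^*$ for all $\theta$, and each map $\theta\mapsto J_\theta(s)$ is concave with supergradients $\nabla J_\theta(s)$ of norm at most $B$.

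The *ALP family* has $J_\theta=\Phi\theta$, with $\Theta$ the feasible set intersected with the ball. Information-relaxation bounds with linearly parametrised penalties [BSS10] are another example.

**Shorthand.** Let $\pi_\theta$ be greedy for $J_\theta$ under any fixed tie-breaking rule, and let $d_\theta=d^{\pi_\theta}$. The best error attainable under weights $c$ is
$$\mathcal E(c)=\min_{\theta\in\Theta}\ \langle c,J^*-J_\theta\rangle .$$
The following classical bound explains why the occupancy of the deployed policy is the relevant weight.

**Lemma 1 (cf. [dFV03, Theorem 1]).** *If $J\le J^*$ and $\pi$ is greedy for $J$, then $\mathrm{Loss}(\pi)\le H\langle d^\pi,J^*-J\rangle$.*

Proofs not given in the text are in Appendix A.

### 2.1 Two solution concepts

The first concept is the fixed point that re-solving aims for.

**Definition 2 (Self-consistent weights).** A parameter $\theta\in\Theta$ and a possibly randomised policy $\pi$ are *$\delta$-self-consistent* if $\mathcal T^\pi J_\theta\le\mathcal TJ_\theta+\delta$ and
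$$\max_{\theta'\in\Theta}\ \langle d^\pi,J_{\theta'}-J_\theta\rangle\le\delta .$$

**Proposition 1.** *For the ALP family, finding a $\delta$-self-consistent pair with inverse-polynomial $\delta$ is PPAD-hard. This holds for explicitly given deterministic MDPs with $\gamma=1/2$.*

The second concept adapts the local stability of [Man26], with value functions in place of policies.

**Definition 3 (Local mixed stability).** For a finitely supported distribution $\mu$ on $\Theta$, let
$$\mathrm{Gap}^{\mathrm{loc}}(\mu)=\max_{\theta'\in\Theta}\ \mathbb E_{\theta\sim\mu}\,\langle d_\theta,J_{\theta'}-J_\theta\rangle,\qquad d_\mu=\mathbb E_{\theta\sim\mu}\,d_\theta .$$

The deviation $\theta'$ is scored on the states visited by $\pi_\theta$, and its own occupancy never appears. No component of $\mu$ needs to be close to self-consistent. Even so, the gap controls the loss against the optimal policy.

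**Lemma 2 (From local stability to policy loss).** *For every admissible family and every $\mu$,*
$$\mathbb E_{\theta\sim\mu}\,\mathrm{Loss}(\pi_\theta)\le H\big(\mathcal E(d_\mu)+\mathrm{Gap}^{\mathrm{loc}}(\mu)\big).$$
*In particular, some $\theta$ in the support of $\mu$ satisfies this bound.*

*Proof.* Let $\theta'$ attain $\mathcal E(d_\mu)$. Then
$$\mathbb E_\mu\langle d_\theta,J^*-J_\theta\rangle=\langle d_\mu,J^*-J_{\theta'}\rangle+\mathbb E_\mu\langle d_\theta,J_{\theta'}-J_\theta\rangle\le\mathcal E(d_\mu)+\mathrm{Gap}^{\mathrm{loc}}(\mu).$$
Apply Lemma 1 to each component. ∎

### 2.2 The instance

A greedy policy is drawn to the states whose cost is most underestimated, and a basic solution of the ALP can concentrate its error in one state. The next instance combines these two effects.

**Definition 4 (Trap instance).** Fix $n\ge2$, $\gamma\ge1/2$ and $0<\epsilon\le1/((n+1)H)$, and put $\kappa=(\gamma n-\frac12)\epsilon H$. The states are $o,s_1,\dots,s_n,z,\bot$, and the process starts at $o$. Every step costs $\epsilon$ plus the amount listed below.

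- The state $\bot$ is absorbing, at cost $0$.
- From $o$ one can move to $\bot$ at cost $0$, or to any $s_i$ at cost $\kappa$.
- From $s_i$ one can move to $\bot$ at cost $0$, or stay at cost $\kappa$.
- From $z$ one moves to $o$ at cost $-\epsilon$.

There are $m=n+1$ features, with $J_\theta(\bot)=\theta_0$, $J_\theta(s_i)=\theta_i$ and $J_\theta(o)=J_\theta(z)=\frac1n\sum_{i=1}^n\theta_i$.

**Lemma 3.** *In the trap instance, the span of the features contains the constants and is within $\epsilon$ of $J^*$. For every strictly positive $c$, the greedy policy of every extreme optimal solution of the ALP has loss at least $n\epsilon H^2/4$. The same holds when $c$ is the occupancy of one of these policies.*

So the re-solving heuristic, run with a solver that returns vertices, never leaves this set of policies. At the largest allowed $\epsilon$ their loss is at least $H/6$. Theorem 3 will give about $2H/(n+1)$ on the same instance.

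## 3 Local stability for any admissible family

The algorithm raises the lower bound slightly on the states that its current policy visits.

**Definition 5 (Occupancy-weighted ascent).** Start from any $\theta_1\in\Theta$. For $t=1,\dots,T$, deploy $\pi_{\theta_t}$ and set
$$\theta_{t+1}=\mathrm{proj}_\Theta(\theta_t+\eta g_t),\qquad g_t=\sum_s d_{\theta_t}(s)\,\nabla J_{\theta_t}(s).$$
The *sampled* version replaces $g_t$ by $\nabla J_{\theta_t}(s_t)$ for one draw $s_t\sim d_{\theta_t}$.

**Theorem 1.** *Let $\eta=2R/(B\sqrt T)$ and $\hat\mu=\mathrm{Unif}\{\theta_1,\dots,\theta_T\}$. Then $\mathrm{Gap}^{\mathrm{loc}}(\hat\mu)\le2RB/\sqrt T$. For the sampled version, $\mathbb E\,\mathrm{Gap}^{\mathrm{loc}}(\hat\mu)\le3RB/\sqrt T$.*

The proof uses no property of the map $\theta\mapsto d_\theta$, and the rate does not depend on $m$.

### 3.1 A cutting-plane algorithm

We can replace projection by separation and deploy far fewer policies. Suppose that $\Theta$ contains a ball of radius $r_0$.

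**Algorithm 1: Occupancy-weighted cuts.** The inputs are $\delta,p\in(0,1)$ and a batch size $n$. Put $\alpha=\min\{1,\delta/(4RB)\}$ and $N=1+\lceil2m(m+1)\ln(R/(\alpha r_0))\rceil$.

1. Let $E_1$ be the ball of radius $R$ about the origin.
2. For $t=1,\dots,N$, let $\theta_t$ be the centre of $E_t$.
   - If $\theta_t\notin\Theta$, take a halfspace that contains $\Theta$ and has $\theta_t$ on its boundary.
   - Otherwise deploy $\pi_{\theta_t}$ and draw $n$ states from $d_{\theta_t}$. Record their average cost under this policy and their average supergradient $\hat g_t$. If $\hat g_t=0$, go to step 3. If not, take the halfspace $\{\theta:\langle\hat g_t,\theta-\theta_t\rangle\ge0\}$.
   - Let $E_{t+1}$ be the smallest ellipsoid containing the part of $E_t$ in the halfspace.
3. Output the deployed parameter $\hat\theta$ with the lowest recorded cost.

**Theorem 2.** *A batch size $n=O\big((1+R^2B^2)\delta^{-2}\ln(2N/p)\big)$ suffices for the following to hold with probability at least $1-p$. There is a mixture $\mu$ of the deployed parameters with $\mathrm{Gap}^{\mathrm{loc}}(\mu)\le\delta$, and*
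$$\mathrm{Loss}(\pi_{\hat\theta})\le H\big(\mathcal E(d_\mu)+2\delta\big).$$

The mixture appears only in the analysis. The output is one vector, and running its greedy policy requires no further linear programs.

## 4 Policy guarantees for the ALP

It remains to bound $\mathcal E(d_\mu)$ independently of $\mu$. We use the standard condition of [dFV03].

**Assumption 1 (Lyapunov function).** There are $\psi=\Phi v\ge1$ and $\beta<1$ such that $\gamma\sum_{s'}P(s'\mid s,a)\psi(s')\le\beta\psi(s)$ for all $s,a$.

If the constant function is a feature, this holds with $\psi\equiv1$ and $\beta=\gamma$. Define
$$\epsilon_\psi=\min_\theta\max_s\frac{|J^*(s)-(\Phi\theta)(s)|}{\psi(s)},$$
and let $\theta^*$ be a minimiser. We set $r_0=(1-\beta)/(2B)$ and take
$$R\ge\|\theta^*\|+\Big(1+\frac{2\epsilon_\psi}{1-\beta}\Big)\|v\|+r_0 .$$

**Theorem 3 (Policy guarantee).** *Under Assumption 1, Algorithm 1 on the ALP family uses $O\big(m^2\ln\frac{2RB}{\delta(1-\beta)}\big)$ separation calls and deployments. With probability at least $1-p$,*
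$$\mathrm{Loss}(\pi_{\hat\theta})\le\frac{2\,\epsilon_\psi\,\langle\rho,\psi\rangle}{(1-\beta)^2}+2H\delta .$$
*For $\psi\equiv1$ the bound is $2\epsilon H^2+2H\delta$.*

This is the bound that the two theorems of [dFV03] would give if self-consistent weights were known. In factored MDPs whose cost networks have bounded induced width, separation and greedy actions take polynomial time [GKPV03]. The whole algorithm then runs in time polynomial in the description size, $H$, $RB$ and $1/\delta$.

### 4.1 Lookahead

Multi-step greedy policies are known to reduce the effect of value errors [EGM20], and they fit the same scheme. Let $\pi_{\theta,k}$ repeatedly run an optimal $k$-stage policy for the terminal cost $J_\theta$. Let
$$d_{\theta,k}(s)=(1-\gamma^k)\sum_{j\ge0}\gamma^{jk}\Pr[s_{jk}=s]$$
be its occupancy at multiples of $k$.

**Corollary 1.** *Suppose Assumption 1 holds with $\psi\equiv1$, and let $k\le H$. Run the sampled version of Definition 5 on the ALP family with $d_{\theta,k}$ in place of $d_\theta$. A uniformly chosen iterate satisfies*
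$$\mathbb E\,\mathrm{Loss}(\pi_{\theta,k})\le\frac{4\epsilon H^2}{k}+\frac{6RBH}{k\sqrt T}.$$

In a deterministic MDP, each $k$-stage plan inspects $O(A^k)$ states.

## 5 Lower bound on the policy loss

A greedy policy with loss at most $2\epsilon H$ always exists, so one might suspect that the second factor of $H$ comes from our analysis. We show that it cannot be removed efficiently.

**Definition 6 (Hidden-word instance).** Fix $k\ge1$, $q\ge2$ and a hidden word $w\in[q]^k$. There is a state for every word $u\in[q]^k$, and a *shadow* state $\bar u$ with the same features as $u$. The process starts at a fixed word $u_0$.

- There are $A=kq$ actions. At a word, action $(i,b)$ writes the letter $b$ in position $i$.
- Every action at a word costs $1$, except that the actions at $w$ which leave it unchanged cost $0$.
- Every action at $\bar u$ leads to $u$. One fixed action costs $0$ and the others cost $1$.

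The $m=k^2q^2$ features are the indicators $\mathbf 1[u_i=b,\ u_j=b']$.

The shadows are unreachable. Their purpose is to put the same inequalities into the ALP for every $w$.

**Definition 7 (Probing model).** The planner is given the features, the transitions, and the set of distinct inequalities of the ALP. It learns the costs at a state by *probing* it. It may probe adaptively, both before and during execution, and every visited state counts as probed.

A separation or projection call costs no probes. A simulated step or a greedy action costs one.

**Theorem 4.** *Let $H\ge100$, $k\le\sqrt H$ and $\epsilon=k/H$. In every hidden-word instance, $J^*$ is within $\epsilon$ of the span of the features. Suppose a randomised planner probes at most $q^k/2$ states up to the end of the first $\lceil H\rceil$ steps of execution. Then for some $w$ its expected loss is at least*
$$\frac H5=\frac{\epsilon H^2}{5k}.$$

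Scaling the costs gives the statement for smaller $\epsilon$. Two choices of parameters are useful.

- Take $q=\lceil H\rceil$ and $k$ a large constant. Any planner with polynomially many probes then has loss $\Omega(\epsilon H^2)$, with a constant depending on the degree of the polynomial. This matches Theorem 3.
- Take $q=2$ and $k=\lceil\ln^2H\rceil$. Then $m$ is polylogarithmic in $H$, so the extra factor of $H$ cannot be exchanged for a polynomial in $m$.

The difficulty persists when the model is fully known but succinctly described.

**Theorem 5.** *Fix $a,\zeta>0$. Consider deterministic MDPs and features given by circuits, together with a polynomial-time separation routine for their ALP. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised algorithm running in time polynomial in the input size and $H$ outputs, on every instance and with probability at least $2/3$, a policy circuit of loss at most $m^a\epsilon H^{2-\zeta}$.*

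## 6 Average-cost setting

Let $\mathcal T_1$ be the Bellman operator with $\gamma=1$. Suppose that $\lambda^*+h^*=\mathcal T_1h^*$, so that $\lambda^*$ is the optimal average cost, and let $\pi^*$ attain the minimum. In this section $\epsilon=\min_\theta\|h^*-\Phi\theta\|_\infty$, with minimiser $\theta^*$.

The constraints $\lambda+\Phi\theta\le\mathcal T_1\Phi\theta$ are invariant under adding constants to $\Phi\theta$, so they do not make it a lower bound on $h^*$. We restore this property with a reference distribution.

**Assumption 2 (Access time).** There are a distribution $\sigma$ and $\tau\ge1$ such that, from every state, the chain of $\pi^*$ has a possibly randomised stopping time of mean at most $\tau$ at which its state has law $\sigma$. The planner knows $\tau$ and $\bar\phi=\mathbb E_\sigma\phi$.

For example, $\sigma$ may be a single state and $\tau$ a bound on its expected hitting time. Nothing is assumed about any other policy.

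Put $\tilde\phi(s)=(1,\phi(s)-\bar\phi)$, $\tilde B=1+2B$ and $f_z(s)=\langle z,\tilde\phi(s)\rangle$. Let $Z$ be the set of points $z=(\tau\lambda,\theta)$ of norm at most $R$ with $\lambda+\Phi\theta\le\mathcal T_1\Phi\theta$. We take $R\ge\|\bar z\|$, where $\bar z=(\tau(\lambda^*-2\epsilon),\theta^*)$.

**Definition 8 (Ascent along one trajectory).** Start from any $z_1\in Z$. At time $t$, play an action $a_t$ that is greedy for $f_{z_t}$, observe $s_{t+1}$, and set
$$z_{t+1}=\mathrm{proj}_Z\big(z_t+\eta\,\tilde\phi(s_{t+1})\big).$$

**Theorem 6.** *Under Assumption 2, with $\eta=2R/(\tilde B\sqrt T)$ and from any initial state,*
$$\frac1T\,\mathbb E\sum_{t=1}^T\ell(s_t,a_t)\le\lambda^*+2(\tau+1)\epsilon+\frac{2R\tilde B}{\sqrt T}+\frac{\max h^*-\min h^*}{T}.$$

The product $\tau\epsilon$ is again unavoidable.

**Proposition 2.** *Take the parameters of Theorem 4, and modify the instance so that each transition is replaced, with probability $1/H$, by a restart at $u_0$. Then Assumption 2 holds with $\tau=H$, and $h^*$ is within $\epsilon=k/H$ of the span. A planner that knows the average-cost constraints and probes at most $q^k/2$ states up to time $T$ has, for some $w$, expected average cost at least $\lambda^*+\tau\epsilon/(5k)$ over these $T$ steps.*

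## 7 Conclusion and future work

The ALP does not need a fixed point of its state-relevance weights. Such a fixed point is PPAD-hard to find, while a locally stable mixture can be found efficiently and contains a greedy policy with the same guarantee. In the worst case, no planner with polynomially many queries improves on this guarantee by more than a constant. We leave three questions open.

1. Under which structural conditions can the constraints, as well as the objective, be sampled from the deployed policies? Some condition is necessary by [WSG22].
2. Which features beyond state aggregation allow loss $O(\epsilon H)$ in polynomial time? Our hard instances are not factored MDPs of bounded width.
3. In the average-cost setting, when can a suitable reference distribution be learned?

## Appendix A: Missing proofs

### A.1 The loss of a greedy policy

*Proof of Lemma 1.* We prove the version with lookahead $k$. The lemma is the case $k=1$.

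Let $\pi$ repeat an optimal $k$-stage policy for the terminal cost $J$. Let $\ell_k$ be the expected discounted cost of one block and $P_k$ its kernel. Then
$$J^\pi=\ell_k+\gamma^kP_kJ^\pi,\qquad\mathcal T^kJ=\ell_k+\gamma^kP_kJ .$$
Subtracting gives $J^\pi-J=(I-\gamma^kP_k)^{-1}(\mathcal T^kJ-J)$. Monotonicity gives $\mathcal T^kJ\le J^*$. Let $d$ be the occupancy at multiples of $k$. Since $J\le J^*$,
$$\mathrm{Loss}(\pi)\le\langle\rho,J^\pi-J\rangle=\frac{\langle d,\mathcal T^kJ-J\rangle}{1-\gamma^k}\le\frac{\langle d,J^*-J\rangle}{1-\gamma^k}.\tag{1}$$
∎

### A.2 Hardness of self-consistent weights

*Proof of Proposition 1.* It is PPAD-hard to find an approximate Nash equilibrium, to inverse-polynomial accuracy, of an $n\times n$ game with payoffs in $[0,1]$ [CDT09]. Let $U$ and $W$ be the payoff matrices of the row and column players. At the price of a factor $2$ in accuracy, assume that $W$ has entries in $[1/2,1]$.

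Take $\gamma=1/2$ and $\theta\in\mathbb R^n$. From the initial state $o$, action $i$ starts the path $o\to u_i\to v_i\to\bot$, and each of these three steps costs $1$. The state $\bot$ is absorbing at cost $0$. The features are given by
$$J_\theta(o)=J_\theta(\bot)=0,\qquad J_\theta(u_i)=-\tfrac18(U\theta)_i,\qquad J_\theta(v_i)=\tfrac14\big((U+W)\theta\big)_i .$$

Add $n+1$ unreachable states that move to $\bot$. For $j\le n$, the $j$-th has value $-\theta_j$ and cost $0$. The last has value $\sum_j\theta_j$ and cost $1$. Their constraints are $\theta\ge0$ and $\sum_j\theta_j\le1$. These imply all other constraints, so with $R=1$ they define $\Theta$.

A policy is a distribution $x$ over the actions at $o$. It has $d^\pi(u_i)=x_i/4$ and $d^\pi(v_i)=x_i/8$, so $\langle d^\pi,J_\theta\rangle=x^\top W\theta/32$. Action $i$ has lookahead cost $1-(U\theta)_i/16$. A $\delta$-self-consistent pair therefore satisfies
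$$\max_i(U\theta)_i-x^\top U\theta\le16\delta,\qquad\max_j(x^\top W)_j-x^\top W\theta\le32\delta .$$

Put $\Delta=1-\sum_j\theta_j$. The left side of the second inequality is at least $\Delta/2$, so $\Delta\le64\delta$. Let $y=\theta+\Delta e_1$, which is a distribution. At $(x,y)$ the row player can gain at most $16\delta+\Delta\le80\delta$ by deviating, and the column player at most $32\delta$. So $(x,y)$ is an $80\delta$-Nash equilibrium. ∎

### A.3 The trap instance

*Proof of Lemma 3.* The costs lie in $[0,\kappa+\epsilon]\subseteq[0,1]$, and the all-ones parameter gives the constant function. Subtracting $\epsilon$ from every cost translates $J^*$ and the feasible set by a constant. It changes neither greedy policies nor losses, so we work with the listed costs. Then $J^*=0$ except for $J^*(z)=-\epsilon$, and $\theta=0$ has error $\epsilon$.

Write $\theta_{\rm av}=\frac1n\sum_{i\ge1}\theta_i$. The constraints are, for all $i\ge1$,
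$$\theta_0\le0,\quad\theta_i\le\gamma\theta_0,\quad\theta_i\le\kappa H,\quad\theta_{\rm av}\le\gamma\theta_0,\quad\theta_{\rm av}\le\kappa+\gamma\theta_i,\quad\theta_{\rm av}\le-\epsilon H .$$
Hence the feasible set lies in $\{\theta\le0:\ \sum_{i\ge1}\theta_i\le-n\epsilon H\}$.

Let $\theta^{(i)}$ have $i$-th coordinate $-n\epsilon H$ and all other coordinates zero. It is feasible, because $\kappa-\gamma n\epsilon H=-\epsilon H/2\ge-\epsilon H$. The objective is
$$c(\bot)\,\theta_0+\sum_{i\ge1}c_i'\,\theta_i,\qquad c_i'=c(s_i)+\frac{c(o)+c(z)}n .$$
For positive $c$, its maximisers over the larger set are the convex combinations of those $\theta^{(i)}$ for which $c_i'$ is smallest. These points are feasible, so they form the optimal face.

Under $\theta^{(i)}$, moving to $s_i$ or staying there has lookahead cost $-\epsilon H/2$. Every other action at $o$ or $s_i$ has nonnegative lookahead cost. The greedy policy therefore pays $\kappa$ forever. Since $\gamma n\ge1$, its loss is
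$$\kappa H\ge\gamma n\epsilon H^2/2\ge n\epsilon H^2/4 .$$

Finally, let $c$ be the occupancy of this policy. All $c_j'$ are positive, and $c_i'$ is the unique largest. Every maximiser then has $\theta_i=0$, which forces $\theta_0=0$. The optimal face is the convex hull of the $\theta^{(j)}$ with $j\ne i$. ∎

### A.4 Local stability

*Proof of Theorem 1.* We recall the regret bound of [Zin03]. Suppose $\theta_{t+1}=\mathrm{proj}_\Theta(\theta_t+\eta\hat g_t)$ with $\|\hat g_t\|\le B$. For $\theta'\in\Theta$, non-expansiveness of the projection gives
$$\|\theta_{t+1}-\theta'\|^2\le\|\theta_t-\theta'\|^2-2\eta\langle\hat g_t,\theta'-\theta_t\rangle+\eta^2B^2 .$$
Summing over $t$,
$$\sum_{t=1}^T\langle\hat g_t,\theta'-\theta_t\rangle\le\frac{2R^2}\eta+\frac{\eta B^2T}2=2RB\sqrt T .\tag{2}$$
This holds however the vectors $\hat g_t$ depend on the iterates. By concavity,
$$\langle d_{\theta_t},J_{\theta'}-J_{\theta_t}\rangle\le\langle g_t,\theta'-\theta_t\rangle .\tag{3}$$
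Taking $\hat g_t=g_t$ proves the first claim.

In the sampled version, $\xi_t=g_t-\hat g_t$ is a martingale difference sequence with $\mathbb E\|\xi_t\|^2\le B^2$. By (2) and (3),
$$T\cdot\mathrm{Gap}^{\mathrm{loc}}(\hat\mu)\le2RB\sqrt T+R\Big\|\sum_t\xi_t\Big\|-\sum_t\langle\xi_t,\theta_t\rangle .$$
The last sum has mean zero, and $\mathbb E\|\sum_t\xi_t\|\le B\sqrt T$. ∎

*Proof of Theorem 2.* **Estimation.** Given the past, $\mathbb E\|\hat g_t-g_t\|\le B/\sqrt n$, and changing one sample changes this norm by at most $2B/n$. Apply McDiarmid's inequality to the gradients and Hoeffding's inequality to the costs, and take a union bound. With probability at least $1-p$, every deployment has $\|\hat g_t-g_t\|\le\delta/(4R)$ and a recorded cost within $\delta/2$ of $\langle\rho,J^{\pi_{\theta_t}}\rangle/H$. We work on this event.

**Every comparator is matched by some iterate.** We claim that for each $\theta'\in\Theta$, some deployed $\theta_t$ has $\langle g_t,\theta'-\theta_t\rangle\le\delta$. This is immediate if the algorithm stops at $\hat g_t=0$.

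Otherwise, each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2m+2)}$ [GLS88]. So $E_{N+1}$ has smaller volume than a ball of radius $\alpha r_0$. The set $(1-\alpha)\theta'+\alpha\Theta\subseteq\Theta$ contains such a ball, so one of its points $\theta''$ is removed by a cut.

Separation cuts remove no point of $\Theta$. Hence $\langle\hat g_t,\theta''-\theta_t\rangle<0$ for some deployed $\theta_t$. Since $\|\theta'-\theta''\|\le2\alpha R$,
$$\langle g_t,\theta'-\theta_t\rangle\le2\alpha RB+2R\cdot\frac\delta{4R}\le\delta .$$

**The mixture.** We have shown that $\max_{\theta'}\min_t\langle g_t,\theta'-\theta_t\rangle\le\delta$, where $t$ ranges over the deployments. By the minimax theorem, there is a distribution $\mu$ on the deployments with
$$\max_{\theta'\in\Theta}\ \mathbb E_{t\sim\mu}\langle g_t,\theta'-\theta_t\rangle\le\delta .$$
By (3), $\mathrm{Gap}^{\mathrm{loc}}(\mu)\le\delta$. Lemma 2 gives a deployed policy of loss at most $H(\mathcal E(d_\mu)+\delta)$. Selecting by recorded cost adds at most $H\delta$. ∎

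### A.5 Policy guarantees for the ALP

*Proof of Theorem 3.* The comparator is the shifted approximant of [dFV03]. Assumption 1 gives
$$\mathcal T(J-b\psi)\ge\mathcal TJ-b\beta\psi\qquad\text{for all }J\text{ and all }b\ge0 .$$
Since $|J^*-\Phi\theta^*|\le\epsilon_\psi\psi$, it follows that
$$\mathcal T\Phi\theta^*\ge J^*-\beta\epsilon_\psi\psi\ge\Phi\theta^*-(1+\beta)\epsilon_\psi\psi .$$
Put $b=\epsilon_\psi(1+\beta)/(1-\beta)$ and $\bar\theta=\theta^*-bv$. Then
$$\mathcal T\Phi\bar\theta\ge\Phi\theta^*-(1+\beta)\epsilon_\psi\psi-b\beta\psi=\Phi\bar\theta .$$
Also $\|\bar\theta\|\le R$. So $\bar\theta\in\Theta$, and
$$J^*-\Phi\bar\theta\le(\epsilon_\psi+b)\psi=\frac{2\epsilon_\psi}{1-\beta}\,\psi .\tag{4}$$

Under any policy, $\gamma^h\,\mathbb E\,\psi(s_h)\le\beta^h\langle\rho,\psi\rangle$. Summing over $h$ and averaging over $\mu$ gives $H\langle d_\mu,\psi\rangle\le\langle\rho,\psi\rangle/(1-\beta)$. Together with (4),
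$$H\,\mathcal E(d_\mu)\le\frac{2\epsilon_\psi\langle\rho,\psi\rangle}{(1-\beta)^2}\qquad\text{for every }\mu .$$

It remains to find a ball in $\Theta$. Costs are nonnegative and $\psi\ge1$, so $\mathcal T(-\psi)\ge-\beta\psi\ge-\psi+(1-\beta)$. Moving $\theta$ by at most $r_0$ changes $\mathcal T\Phi\theta-\Phi\theta$ by at most $2Br_0=1-\beta$. Thus $\Theta$ contains the ball of radius $r_0$ about $-v$. Theorem 2 now gives the loss bound and the number of calls. ∎

*Proof of Corollary 1.* The proof of Theorem 1 applies unchanged to $d_{\theta,k}$. Comparing with $\bar\theta$ and using (4) with $\psi\equiv1$, a uniformly chosen iterate has
$$\mathbb E\langle d_{\theta,k},J^*-J_\theta\rangle\le2\epsilon H+3RB/\sqrt T .$$
Apply (1), and note that $1-\gamma^k\ge1-e^{-k/H}\ge k/(2H)$ for $k\le H$. ∎

### A.6 Lower bounds

*Proof of Theorem 4.* **Approximation error.** Let $D=D(u)\le k$ be the Hamming distance from $u$ to $w$. Reaching $w$ takes $D$ steps of cost $1$, after which one can stay for free. Hence
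$$J^*(u)=\sum_{i<D}\gamma^i,\qquad J^*(\bar u)=\gamma J^*(u).$$
The function $F=D-\binom D2/H$ is a quadratic polynomial in the indicators $\mathbf 1[u_i=w_i]$, so it lies in the span. Summing the inequalities $1-i/H\le\gamma^i\le1-i/H+\binom i2/H^2$ over $i<D$ gives
$$0\le J^*(u)-F(u)\le\binom D3\Big/H^2\le\frac k{6H},$$
where we used $k^2\le H$. Also $0\le J^*(u)-J^*(\bar u)\le k/H$. So $F$ is within $k/H$ of $J^*$ at both $u$ and $\bar u$.

**The ALP does not reveal $w$.** An action that changes $u$ to $u'$ gives the inequality $J_\theta(u)\le1+\gamma J_\theta(u')$, whatever $w$ is. An action that leaves $u$ unchanged gives $(1-\gamma)J_\theta(u)\le0$ if $u=w$, and $(1-\gamma)J_\theta(u)\le1$ otherwise. The shadow $\bar u$ contributes both of these inequalities for every $u$. So the set of distinct inequalities is the same for all $w$.

**Finding $w$.** Draw $w$ uniformly and fix the planner's randomness. Consider the run in which every probed word is reported to have all costs equal to $1$, and list its first $\lfloor q^k/2\rfloor$ probed states. This list does not depend on $w$. If $w$ is not on it, the true run agrees with this run throughout the budget and never probes $w$. This has probability at least $1/2$.

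On this event, each of the first $\lceil H\rceil$ steps costs $1$. The expected discounted cost is therefore at least $\frac12(1-e^{-1})H>0.31H$. Since $J^*(u_0)\le k\le H/10$, the loss averaged over $w$ is at least $H/5$. ∎

*Proof of Theorem 5.* If a satisfying assignment of a uniquely satisfiable formula can be found in randomised polynomial time, then $\mathrm{NP}=\mathrm{RP}$ [VV86]. Given such a formula on $k\ge2$ variables, build the hidden-word instance over the alphabet $\{0,1\}$ in which $w$ is the satisfying assignment. Its costs are computed by evaluating the formula. Use only the $m=k+1$ features $1,u_1,\dots,u_k$.

The function $D$ lies in their span. Its error is at most $\big(\binom k2+k\big)/H\le k^2/H$, by the estimates above. The ALP is equivalent to the inequalities $J_\theta(u)\le0$ and $J_\theta(u)\le1+\gamma J_\theta(u\oplus e_i)$. For fixed $\theta$ and $i$, these are affine in $u$. A violated one can therefore be found by optimising each coordinate of $u$ separately.

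Take $H=k^C$, with the constant $C$ large enough that $H\ge10k$ and $(k+1)^ak^2H^{1-\zeta}\le H/4$. With probability at least $2/3$, the assumed algorithm returns a policy of cost at most $H/4+k\le0.35H$. A trajectory that avoids $w$ for $H$ steps costs at least $(1-e^{-1})H>0.63H$. So this policy visits $w$ within $H$ steps with probability at least $0.4$, and simulating it finds the assignment. ∎

### A.7 Average-cost setting

*Proof of Theorem 6.* Define $f^*=h^*-\langle\sigma,h^*\rangle+\tau\lambda^*$. It differs from $h^*$ by a constant, so $\mathcal T_1f^*=\lambda^*+f^*$.

**Every $f_z$ is a lower bound on $f^*$.** Let $z=(\tau\lambda,\theta)\in Z$ and $G=h^*-\Phi\theta$. Let $P_*$ be the kernel of $\pi^*$. Subtracting the constraint for the action $\pi^*(s)$ from the optimality equation gives
$$P_*G\le G+(\lambda^*-\lambda).$$
Iterating this and using that $G$ is bounded shows $\lambda\le\lambda^*$.

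Under $\pi^*$, the process $G(s_t)-t(\lambda^*-\lambda)$ is a supermartingale with bounded increments. Optional stopping at the time of Assumption 2 gives $\langle\sigma,G\rangle\le G(s)+\tau(\lambda^*-\lambda)$ for every $s$. Therefore
$$f^*(s)-f_z(s)=G(s)-\langle\sigma,G\rangle+\tau(\lambda^*-\lambda)\ge0 .\tag{5}$$

**A good comparator.** We have $\mathcal T_1\Phi\theta^*\ge\lambda^*+h^*-\epsilon\ge\lambda^*-2\epsilon+\Phi\theta^*$, so $\bar z\in Z$. The identity in (5) gives $f^*-f_{\bar z}\le2(\tau+1)\epsilon$.

**Summing along the trajectory.** Let $\mathbb E_t$ denote expectation given the history up to $s_t$. The action $a_t$ is greedy and $\mathcal T_1$ is monotone, so
$$\ell(s_t,a_t)+\mathbb E_t\,f_{z_t}(s_{t+1})=(\mathcal T_1f_{z_t})(s_t)\le\lambda^*+f^*(s_t).$$
Sum over $t$ and shift the index of $f^*$ by one. This gives
$$\mathbb E\sum_{t=1}^T\big(\ell(s_t,a_t)-\lambda^*\big)\le\mathbb E\sum_{t=1}^T(f^*-f_{z_t})(s_{t+1})+\max h^*-\min h^* .$$
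By (2), applied with the vectors $\tilde\phi(s_{t+1})$, every trajectory satisfies $\sum_t(f_{\bar z}-f_{z_t})(s_{t+1})\le2R\tilde B\sqrt T$. Adding the bound on $f^*-f_{\bar z}$ and dividing by $T$ completes the proof. ∎

*Proof of Proposition 2.* Let $J^*$ be the discounted optimal cost-to-go of the original instance. With restarts, $\mathcal T_1J=\mathcal TJ+J(u_0)/H$ for every $J$. So $h^*=J^*$ and $\lambda^*=J^*(u_0)/H\le1/10$ solve the optimality equation, and the approximation error is that of Theorem 4.

Every policy reaches $u_0$ in expected time at most $H$. This gives Assumption 2 with $\sigma=\delta_{u_0}$ and $\tau=H$.

Each average-cost inequality is the corresponding discounted one with $\lambda$ added on the left and $J_\theta(u_0)/H$ added on the right. The set of inequalities is therefore again independent of $w$. Fix the restart times together with the planner's randomness. The argument of Theorem 4 shows that $w$ is not probed up to time $T$ with probability at least $1/2$.

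The expected average cost is then at least $1/2$, which exceeds $\lambda^*+1/5=\lambda^*+\tau\epsilon/(5k)$. ∎
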